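# Sharp Efficiency Bounds for Competing Dining Clubs in the Ranked Kolkata Paise Restaurant Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dining club in the Kolkata Paise Restaurant Problem is a group of agents who coordinate to avoid one another. We determine how well competition among such clubs solves the coordination problem when the restaurants are ranked. The population is infinite, all agents visit restaurants with the same fixed frequencies, nobody freeloads, and membership follows the replicator dynamic. Efficiency is measured against perfect coordination at those frequencies. If no restaurant expects more than two visitors, then from almost every initial state the largest club absorbs the population and the efficiency tends to 1. If the largest expected attendance is $W>2$, then from almost every initial state at most $\ell=\lceil W\rceil-1$ clubs survive, and the long-run average efficiency is at least an explicit constant $\alpha_\ell$. Here $\alpha_2=6/7$, $\alpha_3=33/41$ and $\alpha_\ell\to(2e-3)/(2e-2)\approx0.709$. Both the number of clubs and the constants are best possible. The limiting constant is also the sharp guarantee for restaurants with arbitrary concave nondecreasing output. The proof bounds wasted food by the expansion of phase-space volume, so it does not require the dynamics to converge.

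## I. Introduction

In the Kolkata Paise Restaurant Problem (KPRP) [1], each of $N$ agents selects one of $N$ restaurants, and each restaurant feeds one of its visitors. The agents agree on a ranking of the restaurants, and this ranking shapes their choices. With equal ranks and independent choices, only a fraction $1-1/e$ of the food is eaten. Much of the literature asks how close self-interested agents can come to perfect coordination without a dictator [2–4].

Harlalka, Belmonte and Griffin [5] proposed voluntary *dining clubs* as an answer. For equal ranks they showed that a single club attracts the entire population, and that freeloaders can destroy it. They simulated two clubs and asked for a theory of two or more. Harlalka and Griffin [6] then studied two clubs, again with equal ranks, when agents ignore small payoff differences. These papers suggest that, without freeloading or such friction, competition ends with one club and no waste. We show that this is true for every ranking with small enough attendances and false in general, and we find the exact size of the worst failure.

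The ratio $1-1/e$ between independent and coordinated choice is an instance of the correlation gap [7]. No bound valid at all equilibria of the membership game can improve on it, because many equal clubs form an equilibrium whose efficiency approaches $1-1/e$. An improvement must therefore use instability. Kleinberg, Piliouras and Tardos [8] did this for learning by individual players in congestion games, using the trace of the Jacobian to exclude bad equilibria. Panageas and Piliouras [9] weighted equilibria by their basins of attraction. Both works use convergence in potential games. Coalitions of fixed membership in congestion games were studied in [10].

Our proof uses the classical formula for the change of volume under the replicator dynamic [11, 12]. We combine it with a new inequality that is proved one restaurant at a time, in the manner of a smoothness argument [13]. Under the assumptions in the abstract, made precise in Section II, we prove the following.

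1. If expected attendances are at most $W$, then from almost every initial state at most $\max\{1,\lceil W\rceil-1\}$ clubs survive. That many can coexist stably.
2. From almost every initial state, the long-run average efficiency is at least an explicit constant. This constant is sharp for every $W$ and every number of clubs. With two or more clubs it jumps from $1$ to $6/7$ as $W$ passes $2$.
3. With no restriction on $W$ or on the number of clubs, the sharp constant is $(2e-3)/(2e-2)$. This remains true for restaurants with several seats, or with any concave nondecreasing output.
4. For single-seat restaurants, a simple seating convention restores full efficiency for every ranking, provided one club is initially the largest. Each club, however, can gain by breaking the convention.

Section II gives the model and the main theorem. Section III counts the surviving clubs, Section IV proves the efficiency bound, and Section V shows that both results are sharp. Larger restaurants are treated in Section VI and the convention in Section VII. Section VIII lists open problems.

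## II. Mathematical Analysis of Ranked Restaurants

### Restaurants

The restaurants fall into finitely many ranks. Rank $a$ contains $\rho_aN$ restaurants. Every agent visits a given restaurant of rank $a$ with probability $w_a/N$, so that $\sum_a\rho_aw_a=1$. We call $w_a$ the *attendance*. The classical problem has $\sum_a\rho_a=1$, but our bounds do not need this.

When $n$ agents arrive at a restaurant of rank $a$, each receives $Q_a(n)/n$ in expectation. The *output* $Q_a$ is concave and nondecreasing, has $Q_a(0)=0$, and is interpolated linearly between integers. The KPRP is the *single-seat* case
$$Q_a(n)=v_a\min\{n,1\},$$
where $v_a$ is the value of a meal. We assume no relation between $v_a$ and $w_a$. Ranks with $w_a=0$ or $Q_a=0$ are omitted from all payoff sums, and we assume that at least one rank remains.

### Clubs

There are $r\ge1$ clubs, with population proportions $\beta_1,\dots,\beta_r$. The remaining proportion $\beta_0$ consists of free agents. Clubs and free agents randomize independently of one another.

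Club $i$ sends on average $m_i=w_a\beta_i$ members to a restaurant of rank $a$. We call $m_i$ its *load*. The club avoids internal collisions as far as possible, so it sends either $\lfloor m_i\rfloor$ or $\lceil m_i\rceil$ members. It can do this at all restaurants at once by systematic sampling [14]: lay intervals with lengths equal to the loads end to end, and assign the members in random order to the points of a uniformly shifted integer lattice.

When the loads are at most 1, members visit distinct restaurants, as in [5]. For single-seat restaurants this plan is optimal for the club at the given frequencies, whatever the others do, because $n\mapsto n/(n+z)$ is concave for every $z\geq 0$ (with $0/0=0$).

### Payoffs and dynamics

We work in the limit $N\to\infty$. Consider one restaurant with output $Q$ and loads $m=(m_0,\dots,m_r)$, and put $w=\sum_im_i$. For $i\ge1$ write $m_i=k_i+f_i$, with $k_i$ an integer and $0\le f_i<1$. The numbers of visitors from the different groups are independent, with
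$$X_0\sim\mathrm{Poisson}(m_0),\qquad X_i=k_i+B_i,\quad B_i\sim\mathrm{Bernoulli}(f_i).$$
Let $X=\sum_iX_i$. For $n\ge1$ set
$$u(n)=Q(n)/n,\qquad\Delta(n)=u(n)-u(n+1)\ge0.$$
The expected meal of a visitor from group $i$, and the expected total output, are
$$P_i(m)=\frac{\mathbb E[X_i\,u(X)]}{m_i},\qquad U(m)=\mathbb E\,Q(X)=\sum_im_iP_i(m).\tag{1}$$
In particular, $P_0=\mathbb E\,u(1+X)$, and $P_i=\mathbb E\,u(1+X-X_i)$ for a club with $m_i\le1$. These formulas also define $P_i$ at $m_i=0$.

A *cell* is a set of load vectors with given integer parts $k_1,\dots,k_r$. Each $P_i$ is continuous, and is smooth on the closure of each cell. It is therefore Lipschitz on bounded sets. At integer loads, derivatives are taken from the right.

Using a superscript for the rank, the payoff of group $i$ and the population mean are
$$p_i(\beta)=\sum_a\rho_aw_aP_i^a(w_a\beta),\qquad\bar p(\beta)=\sum_i\beta_ip_i=\sum_a\rho_aU^a(w_a\beta).$$
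Membership follows the replicator dynamic
$$\dot\beta_i=\beta_i\,[\,p_i(\beta)-\bar p(\beta)\,],\qquad i=0,\dots,r.\tag{2}$$
With one club and one single-seat rank having $w=v=1$, we recover the club payoff $(1-e^{\beta_1-1})/(1-\beta_1)$ of [5]. A food tax that is redistributed within a club does not change the $p_i$, so such taxes are allowed. We exclude freeloading, which can return the population to the uncoordinated state even with equal ranks [5].

### Efficiency

By Jensen's inequality, no coordination scheme with attendances $w_a$ has mean payoff above
$$p^*=\sum_a\rho_aQ_a(w_a).$$
A club containing everyone attains $p^*$. We define the *efficiency* of a state as $\mathcal E(\beta)=\bar p(\beta)/p^*$.

For $\ell\ge2$ let
$$q_\ell=\Big(1-\frac1\ell\Big)^{\ell},\qquad b_\ell=1-q_\ell-\Big(1-\frac1\ell\Big)^{\ell-1},\qquad\theta_\ell=\frac{\ell-1}{\ell+1}.$$
Thus $q_\ell$ and $b_\ell$ are the probabilities that a $\mathrm{Bin}(\ell,1/\ell)$ variable is zero and is at least two, respectively. Define $\alpha_1=1$ and
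$$\alpha_\ell=1-\frac{q_\ell\,\theta_\ell}{b_\ell+\theta_\ell}.\tag{3}$$
Then
$$\alpha_2=\frac67,\qquad\alpha_3=\frac{33}{41},\qquad\alpha_4=\frac{860}{1103},\qquad\alpha_\infty:=\lim_{\ell\to\infty}\alpha_\ell=\frac{2e-3}{2e-2}.$$

**Theorem 1.** *Let $r\ge1$ and $W\ge1$, and set $\ell=\min\{r,\max\{1,\lceil W\rceil-1\}\}$. Consider Eq. (2) with $r$ clubs and single-seat restaurants whose attendances are at most $W$.*

*(i) From every interior initial state in which the clubs have distinct sizes, the proportions of the free agents and of all but the $\ell$ initially largest clubs tend to zero. If $\ell=1$, then $\mathcal E(\beta(t))\to1$.*

*(ii) For Lebesgue-almost every initial state,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathcal E(\beta(t))\,dt\ \ge\ \alpha_\ell.$$

*(iii) If $\ell\ge2$ and $\varepsilon>0$, some such instance has an asymptotically stable fixed point with exactly $\ell$ nonempty clubs and efficiency below $\alpha_\ell+\varepsilon$. The instance can be chosen so that there are $N$ restaurants, the frequencies form a symmetric Nash equilibrium of the game without clubs, and $Np^*$ is the total value of all meals.*

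The exceptional set in (ii) is necessary. With equal ranks and $w=1$, clubs of exactly equal size remain equal, and the efficiency tends to $1-q_r$ for $r\ge2$.

## III. Surviving Dining Clubs

We first show that free agents disappear. This step holds for general outputs.

**Lemma 1.** *If some $Q_a$ is not linear, then $\beta_0(t)\to0$ from every interior initial state.*

*Proof.* Fix a club with $m_i>0$ and let $Z=X-X_i$. By Eq. (1),
$$P_i=\frac{k_i(1-f_i)}{m_i}\,\mathbb E\,u(k_i+Z)+\frac{(k_i+1)f_i}{m_i}\,\mathbb E\,u(k_i+1+Z),$$
where the first term is absent if $k_i=0$. The two coefficients sum to 1. Since $P_0=\mathbb E\,u(k_i+1+B_i+Z)$,
$$P_i-P_0=\frac{k_i(1-f_i)}{m_i}\,\mathbb E\,\Delta(k_i+Z)+f_i\,\mathbb E\,\Delta(k_i+1+Z)\ge0.\tag{4}$$
At least one coefficient in Eq. (4) is positive. If $Q$ is not linear, then $\Delta(n)>0$ for all large $n$, and $Z$ is unbounded when $m_0>0$.

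Hence the continuous function $\bar p-p_0=\sum_{i\ge1}\beta_i(p_i-p_0)$ is positive whenever $0<\beta_0<1$. So $\beta_0$ decreases, and by compactness it cannot have a positive limit. ∎

Next we compare two clubs. The larger one does better as long as their combined load is at most two.

**Lemma 2.** *Let $Q(n)=\min\{n,1\}$. If clubs $i$ and $j$ have $m_i\ge m_j$ and $m_i+m_j\le2$, then*
$$P_i-P_j\ge\frac{(m_i-m_j)^2}{8(w+2)(w+3)}.$$

*Proof.* Let $Z=X-X_i-X_j$, $\mu_n=\mathbb E[1/(n+Z)]$ and $\delta_n=\mu_n-\mu_{n+1}$. By Jensen's inequality,
$$\delta_1\ge\delta_2=\mathbb E\frac1{(Z+2)(Z+3)}\ge\frac1{(w+2)(w+3)}.$$
If $m_i\le1$, then $P_i-P_j=(m_i-m_j)\delta_1$, which suffices.

Otherwise write $m_i=1+f$ and $m_j=1-f-z$, with $f,z\in[0,1]$. Conditioning on $X_i$ and $X_j$ gives
$$P_j=\mu_2-f\delta_2,\qquad m_iP_i=(1-f)\big[\mu_2+(f+z)\delta_1\big]+2f\big[\mu_2-(1-f-z)\delta_2\big].$$
Therefore
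$$m_i(P_i-P_j)=(1-f)(f+z)\,\delta_1+f(3f+2z-1)\,\delta_2\ \ge\ (2f^2+z)\,\delta_2.$$
The claim follows because $m_i\le2$ and $(m_i-m_j)^2=(2f+z)^2\le4(2f^2+z)$. ∎

*Proof of Theorem 1(i).* Label the clubs so that $\beta_1(0)>\dots>\beta_r(0)$. By symmetry and uniqueness of solutions, the sets $\{\beta_i=\beta_j\}$ with $i,j\geq1$ are invariant. The order is therefore preserved. Lemma 1 deals with the free agents.

Suppose $\ell<r$. Then $W\le\ell+1$. The ordering gives $\beta_\ell+\beta_{\ell+1}\le2/(\ell+1)$, so Lemma 2 applies to these two clubs at every rank. Thus there is a constant $C>0$ with
$$p_\ell-p_{\ell+1}\ge C(\beta_\ell-\beta_{\ell+1})^2.$$
The ratio $R=\beta_{\ell+1}/\beta_\ell<1$ is then nonincreasing, and
$$\dot R\le-CR\,\beta_\ell^2(1-R)^2\le-C\,[1-R(0)]^2\,\beta_{\ell+1}^2.$$
It follows that $\int_0^\infty\beta_{\ell+1}^2\,dt<\infty$. Since $\dot\beta_{\ell+1}$ is bounded, $\beta_{\ell+1}\to0$, and so do all smaller clubs. If $\ell=1$, then $\beta_1\to1$ and hence $\mathcal E\to1$. ∎

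## IV. Wasted Food and Phase-Space Volume

We prove Theorem 1(ii) without locating the attractors of Eq. (2). We show that volume cannot expand at a positive average rate along a typical trajectory, and then that an inefficient state forces it to expand.

### Volume cannot keep expanding

In the coordinates $y_i=\log(\beta_i/\beta_0)$, $1\le i\le r$, Eq. (2) becomes $\dot y=F(y)$ with $F_i=p_i-p_0$. The field $F$ is bounded and Lipschitz on $\mathbb R^r$. It is smooth outside the closed null set $\Sigma$ on which some club load $w_a\beta_i$ is an integer.

For $0\le i\le r$ define
$$A_i=\beta_i\frac{\partial}{\partial\beta_i}-\beta_i\sum_{j=0}^r\beta_j\frac{\partial}{\partial\beta_j}.$$
Then $\partial/\partial y_i=A_i$ for $i\ge1$, and $\sum_{i=0}^rA_i=0$. So outside $\Sigma$ the divergence of $F$ is
$$D(\beta)=\sum_{i=0}^rA_ip_i=\sum_i\beta_i\frac{\partial p_i}{\partial\beta_i}-\sum_{i,j}\beta_i\beta_j\frac{\partial p_i}{\partial\beta_j}.\tag{5}$$

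**Lemma 3.** *For almost every initial state, $\displaystyle\limsup_{T\to\infty}\frac1T\int_0^TD(\beta(t))\,dt\le0$.*

*Proof.* Let $\Phi_t$ be the flow of $F$, and let $\Omega\subset\mathbb R^r$ be a cube. Since $F$ is bounded, $\Phi_T(\Omega)$ lies in a ball of radius $O(1+T)$. For a smooth field, Liouville's formula for the volume of $\Phi_T(\Omega)$ gives
$$\int_\Omega\exp\Big(\int_0^TD(\Phi_ty)\,dt\Big)\,dy\le C_\Omega(1+T)^r.\tag{6}$$

To obtain Eq. (6) for our field, apply it to mollifications of $F$. These obey the same bound and Lipschitz constant, and their flows converge to $\Phi_t$. Each $\Phi_t$ is bi-Lipschitz, so $\Phi_t^{-1}(\Sigma)$ is null. By Fubini's theorem, almost every trajectory lies in $\Sigma$ only for a null set of times. At all other times, the mollified divergence along the mollified trajectory converges to $D(\Phi_ty)$. Bounded convergence yields Eq. (6).

By Markov's inequality, the set of $y\in\Omega$ with $\int_0^TD\,dt>(r+2)\log T$ has measure $O(T^{-2})$. The Borel–Cantelli lemma gives the claim along integer $T$. Since $D$ is bounded, it holds along all $T$. Countably many cubes cover $\mathbb R^r$. ∎

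### The contribution of one restaurant

Equation (5) is linear in the payoffs, so it splits over the ranks:
$$D(\beta)=\sum_a\rho_a\,d^a(w_a\beta),\qquad d(m)=w\sum_im_i\partial_iP_i-\sum_{i,j}m_im_j\partial_jP_i.$$
Here $\partial_j=\partial/\partial m_j$. Differentiating $U=\sum_im_iP_i$ gives
$$d=U-\sum_jm_j\partial_jU+w\sum_im_i\partial_iP_i.$$

Now take $m_0=0$, and write
$$K=\sum_{i\ge1}k_i,\qquad Y_i=X-B_i.$$
If $k_i=0$, then $\partial_iP_i=0$. If $k_i\ge1$, then
$$m_iP_i=(1-f_i)\,k_i\,\mathbb E\,u(Y_i)+f_i\,(k_i+1)\,\mathbb E\,u(Y_i+1),$$
and differentiation gives $m_i^2\,\partial_iP_i=-k_i(k_i+1)\,\mathbb E\,\Delta(Y_i)$. Hence
$$d=U-\sum_jm_j\partial_jU-\sum_{i:\,k_i\ge1}J_i,\qquad J_i=\frac{w}{m_i}\,k_i(k_i+1)\,\mathbb E\,\Delta(Y_i).\tag{7}$$

The terms $J_i$ contract volume. They arise because a club with load above one must sometimes send its members against each other. The next lemma limits this effect.

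**Lemma 4.** *Let $m_0=0$ and $k_i\ge1$. For $n\ge K$ define*
$$G(n)=K\Delta(n)+(n-K)\max\{\Delta(n-1),\Delta(n)\},$$
*where the second term is absent if $n=K$. Then $J_i\le(k_i+1)\,\mathbb E\,G(Y_i)$.*

*Proof.* Since $w\ge m_i$, we have $w/m_i\le(w-f_i)/k_i$. Thus
$$J_i\le(k_i+1)\Big(K+\sum_{j\ne i}f_j\Big)\,\mathbb E\,\Delta(Y_i).$$
For a club $j\ne i$, the variable $Z=Y_i-B_j$ is independent of $B_j$. Therefore
$$f_j\,\mathbb E\,\Delta(Y_i)\le f_j\,\mathbb E\max\{\Delta(Z),\Delta(Z+1)\}=\mathbb E\big[B_j\max\{\Delta(Y_i-1),\Delta(Y_i)\}\big].$$
Sum over $j\ne i$ and use $\sum_{j\ne i}B_j=Y_i-K$. ∎

We also use Hoeffding's comparison theorem [15]. It states that if $S$ is a sum of $n$ independent Bernoulli variables with $\mathbb ES=\sigma$, and $h$ is concave, then
$$\mathbb E\,h(S)\ge\mathbb E\,h\big(\mathrm{Bin}(n,\sigma/n)\big).\tag{8}$$

For $\ell\ge2$ put $\gamma_\ell=q_\ell/(b_\ell+\theta_\ell)$. By Eq. (3),
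$$\alpha_\ell=1-\gamma_\ell\theta_\ell=1-q_\ell+\gamma_\ell b_\ell.\tag{9}$$
We have $0<\gamma_\ell<1$. Indeed $\gamma_2=3/7$, and $q_\ell<1/e<\theta_\ell$ for $\ell\ge3$.

**Lemma 5.** *Let $Q(n)=\min\{n,1\}$ and $\ell\ge2$. If $m_0=0$ and at most $\ell$ clubs have positive load, then*
$$U+\gamma_\ell\,d\ \ge\ \alpha_\ell\min\{w,1\}.$$
*Moreover, $d\ge-\theta_\ell$.*

*Proof.* **Case $K=0$.** Here $U=1-\prod_j(1-m_j)$, so $\sum_jm_j\partial_jU=\Pr(X=1)$. Equation (7) reduces to
$$d=\Pr(X\ge2).\tag{10}$$
In other words, the rate of volume expansion is the probability of a collision.

It follows that $U+\gamma_\ell d=\mathbb E\,h(X)$, where $h(0)=0$, $h(1)=1$, and $h(n)=1+\gamma_\ell$ for $n\ge2$. The function $h$ is concave and nondecreasing. By Eq. (8),
$$\mathbb E\,h(X)\ge\varphi(w):=\mathbb E\,h\big(\mathrm{Bin}(\ell,w/\ell)\big).$$
The first two derivatives of $\varphi$ are positive multiples of averages of the first and second differences of $h$. So $\varphi$ is concave and nondecreasing on $[0,\ell]$. Also $\varphi(0)=0$, and $\varphi(1)=\alpha_\ell$ by Eq. (9). Hence $\varphi(w)\ge\alpha_\ell\min\{w,1\}$.

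**Case $K\ge1$.** Now $U=1$, all $\partial_jU$ vanish, and $w\ge1$. By Eq. (9), it suffices to show that $d=1-\sum_iJ_i\ge-\theta_\ell$.

Since $\Delta(n)=1/[n(n+1)]$, we have
$$G(K)=\frac1{K+1},\qquad G(K+1)=\frac1{K+1}\Big(\frac K{K+2}+\frac1K\Big).$$
For $n\ge K+2$,
$$G(n)\le n\Delta(n-1)=\frac1{n-1}\le\frac1{K+1}.$$

If $K=1$, then $G\le2/3$ and exactly one club has $k_i=1$. Lemma 4 gives $d\ge-1/3\ge-\theta_\ell$.

If $K\ge2$, then $G\le1/(K+1)$. Let $\nu$ be the number of clubs with $k_i\ge1$, so that $1\le\nu\le\min\{K,\ell\}$. Lemma 4 gives
$$d\ge1-\frac{K+\nu}{K+1}=-\frac{\nu-1}{K+1}\ge-\frac{\nu-1}{\nu+1}\ge-\theta_\ell.\qquad∎$$

*Proof of Theorem 1(ii).* Almost every initial state satisfies the hypothesis of part (i) and the conclusion of Lemma 3. Fix such a state. Part (i) settles the case $\ell=1$, so let $\ell\ge2$.

The loads of the free agents and of the $r-\ell$ smallest clubs tend to zero. For large $t$, replacing these loads by zero does not change the cell. Only finitely many cells have loads at most $W$, and $U$ and $d$ are uniformly continuous on the bounded part of each. The replacement therefore changes $U$, $d$ and $\min\{w,1\}$ by $o(1)$.

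Apply Lemma 5 to the modified loads at each rank, multiply by $\rho_av_a$, and sum. This gives
$$\bar p(\beta(t))+\gamma_\ell\,D(\beta(t))\ \ge\ \alpha_\ell\,p^*-o(1)\qquad(t\to\infty).\tag{11}$$
Average over $[0,T]$ and apply Lemma 3. ∎

## V. Stable Coexistence of Multiple Dining Clubs

Lemma 5 is tight at two kinds of restaurant. At the first, $\ell$ equal clubs each have load $1/\ell$. Food is wasted there, and a club gains by growing. At the second, each club has load just above 1. Nothing is wasted there, and a club loses by growing. We add just enough restaurants of the second kind to stabilize the waste at the first.

*Proof of Theorem 1(iii).* Since $\ell\ge2$, we have $\ell<W$. Choose $\lambda>b_\ell/\theta_\ell$ and $0<\eta<\min\{1,W-\ell\}$. Use three ranks, with
$$(w_1,v_1)=(1,1),\qquad w_2=\ell+\eta,\quad v_2=\frac{(1-e^{-1})\,w_2}{1-e^{-w_2}},\qquad(w_3,v_3)=(0,0).$$
Determine their sizes by
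$$\rho_2v_2=\lambda\rho_1,\qquad\rho_1+\rho_2w_2=1,\qquad\rho_3=1-\rho_1-\rho_2>0.$$
There are $N$ restaurants, and $p^*=\sum_a\rho_av_a$. Without clubs, a visit to either of the first two ranks pays $1-1/e$, and a visit to the third pays nothing. So the frequencies form a symmetric Nash equilibrium.

Let $\beta^*$ be the state with $\beta_1=\dots=\beta_\ell=1/\ell$. By symmetry it is a fixed point. Its efficiency is
$$\mathcal E(\beta^*)=1-\frac{q_\ell}{1+\lambda},$$
which tends to $\alpha_\ell$ as $\lambda\downarrow b_\ell/\theta_\ell$. Fix $\lambda$ so that $\mathcal E(\beta^*)<\alpha_\ell+\varepsilon$.

No load at $\beta^*$ is a positive integer, so the vector field extends smoothly to a neighbourhood of $\beta^*$. Its Jacobian on the simplex is block triangular, with one block for the absent groups and one for the face spanned by the $\ell$ clubs.

An empty club has the same payoff as a free agent. Each absent group therefore contributes the eigenvalue $p_0-\bar p$. This is negative by Eq. (4), because $\Delta>0$ for single-seat restaurants.

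Among the $\ell$ clubs, symmetry shows that $\partial p_i/\partial\beta_j$ takes one value $x$ for $i=j$ and one value $x'$ for $i\ne j$. The Jacobian on their face is then $(x-x')/\ell$ times the identity. By Eq. (5), this eigenvalue equals $D(\beta^*)/(\ell-1)$.

It remains to find the sign of $D(\beta^*)$. By Eq. (10), rank 1 has $d=b_\ell$. At rank 2 all $\ell$ clubs have $k_i=1$. As $\eta\downarrow0$, Eq. (7) shows that the contribution per unit of value tends to
$$1-\ell\cdot\frac{2\ell}{\ell(\ell+1)}=-\theta_\ell.$$
Hence $D(\beta^*)/\rho_1\to b_\ell-\lambda\theta_\ell<0$. For small $\eta$ every eigenvalue is negative, so $\beta^*$ is asymptotically stable. ∎

The basin of $\beta^*$ contains an open set of interior states. Thus neither the number $\ell$ in part (i) nor the constant $\alpha_\ell$ in part (ii) can be improved.

Stability and efficiency depend on $v_2$ only through $\lambda$, so other choices of $v_2$ work equally well. Taking $v_2=w_2$ makes the frequencies proportional to the values. One can instead choose $v_2$ so that a club's marginal return at $\beta^*$ is the same at ranks 1 and 2. By concavity, no club can then increase its payoff at $\beta^*$ by changing its own frequencies.

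For a concrete example, let $2N/7$ restaurants have value 1, let $2N/7$ have value $5/2$, and let the rest be worthless. Let agents choose in proportion to value, so that the attendances are $1$ and $5/2$. Two equal clubs give $D=\frac27\big(\frac14-\frac52\cdot\frac16\big)<0$. They coexist stably with efficiency $13/14$.

## VI. Restaurants with Several Seats

The limiting constant does not depend on the single-seat assumption.

**Theorem 2.** *Consider Eq. (2) with any finite number of clubs, any attendances, and any concave nondecreasing outputs with $Q_a(0)=0$. For almost every initial state,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathcal E(\beta(t))\,dt\ \ge\ \alpha_\infty=\frac{2e-3}{2e-2}.$$
*No larger constant holds for all instances.*

*Proof.* Sharpness follows from Theorem 1(iii) as $\ell\to\infty$. If every $Q_a$ is linear, then $\mathcal E\equiv1$. Otherwise $\beta_0\to0$ by Lemma 1.

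Put $\gamma=1-\alpha_\infty=1/(2e-2)$. By the argument leading to Eq. (11), it suffices to prove
$$U+\gamma\,d\ \ge\ \alpha_\infty\,Q(w)\qquad\text{when }m_0=0.\tag{12}$$
Both sides are linear in $Q$ and involve only finitely many of its values. On any finite range, $Q$ is a nonnegative combination of the functions $\min\{n,c\}$ with integer $c\ge1$. So we may take $Q(n)=\min\{n,c\}$. Then
$$\Delta(n)=0\quad(n<c),\qquad\Delta(n)=\frac c{n(n+1)}\quad(n\ge c).$$

**Case $K\ge c$.** Here $U=Q(w)=c$, and Eq. (7) shows that $d$ is $c$ times its single-seat value. Lemma 5 with $\ell=\max\{r,2\}$ gives $d\ge-c$. This proves Eq. (12).

**Case $K<c$.** Let $g=c-K$, $S=X-K$ and $\sigma=\mathbb ES$. Then
$$U=K+\mathbb E\min\{S,g\},\qquad Q(w)=K+\min\{\sigma,g\},\qquad\partial_jU=\Pr(Y_j<c).$$
Since $f_j\Pr(Y_j<c)=\Pr(B_j=1,\,S\le g)$, we have $\sum_jf_j\partial_jU=\mathbb E[S\,\mathbf 1_{S\le g}]$. Therefore
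$$U-\sum_jm_j\partial_jU=g\Pr(S>g)+\sum_jk_j\Pr(Y_j\ge c).$$

The function $G$ of Lemma 4 vanishes for $n<c$, equals $c/(c+1)$ at $n=c$, and is at most $c/(n-1)$ for $n>c$. So for every club with $k_i\ge1$,
$$J_i\le(k_i+1)\Pr(Y_i\ge c).$$
There are at most $K$ such clubs, and Eq. (7) gives $d\ge\Pr(S>g)-K$. Consequently,
$$U+\gamma\,d\ \ge\ \alpha_\infty K+\mathbb E\,h(S),\qquad h(n)=\min\{n,g\}+\gamma\,\mathbf 1_{n>g}.$$

The function $h$ is bounded, concave and nondecreasing. In Eq. (8), add Bernoulli variables of mean zero and let their number tend to infinity. This gives
$$\mathbb E\,h(S)\ge\varphi(\sigma):=\mathbb E\,h(\mathrm{Poisson}(\sigma)).$$
As before, $\varphi$ is concave and nondecreasing with $\varphi(0)=0$. Thus $\varphi(\sigma)\ge\min\{\sigma,g\}\,\varphi(g)/g$, and it remains to check that $\varphi(g)/g\ge\alpha_\infty$.

For $g=1$,
$$\varphi(1)=1-\frac1e+\gamma\Big(1-\frac2e\Big)=\alpha_\infty.$$
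For $g\ge2$, we drop the term containing $\gamma$ and use that $e^{-g}g^g/g!$ is decreasing in $g$:
$$\frac{\varphi(g)}g\ge1-\frac{e^{-g}g^g}{g!}\ge1-\frac2{e^2}>0.72>\alpha_\infty.$$
This proves Eq. (12). ∎

## VII. A Seating Convention and Cheating by Clubs

The inefficient states of Section V are stable because each club coordinates its own members as well as it can. They lose their stability if all clubs coordinate less tightly.

Divide a restaurant of attendance $w$ into $\lceil w\rceil$ notional *slots*. The slots have weights $s_l\in(0,1]$ that sum to $w$, and all but possibly the last weight equal 1. Under the *slot convention*, club $i$ sends one member to slot $l$ with probability $\beta_is_l$, independently across the slots of that restaurant. The restaurant still serves one meal. The frequencies are unchanged, and a club containing everyone still attains $p^*$.

**Proposition 3.** *Suppose the restaurants are single-seat and all clubs follow the slot convention. For every ranking and every interior initial state with a unique largest club, the replicator dynamic takes that club's proportion to 1, and the efficiency tends to 1.*

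*Proof.* Fix clubs $i,j$ and a restaurant of unit value. Let $Z_l$ count all visitors except those sent to slot $l$ by these two clubs. A visitor from club $i$ occupies slot $l$ with probability $s_l/w$, and then has expected meal
$$\mathbb E\,u(1+Z_l)-\beta_js_l\,\mathbb E\,\Delta(1+Z_l).$$
Hence
$$P_i-P_j=(\beta_i-\beta_j)\sum_l\frac{s_l^2}w\,\mathbb E\,\Delta(1+Z_l).$$
By Jensen's inequality, each expectation is at least $1/[(w+1)(w+2)]$. A free agent has the payoff of a member of an empty club.

So, if club 1 is the largest, there is a constant $C>0$ with
$$p_1-p_0\ge C\beta_1,\qquad p_1-p_j\ge C(\beta_1-\beta_j)\quad(j\ge2).$$
Then $\beta_1$ and all the ratios $\beta_1/\beta_j$ increase. These payoff gaps therefore stay bounded away from zero, and every other group decays exponentially. ∎

The convention is not self-enforcing. Take an interior state and a restaurant with $w>1$. Under the convention, $X_i$ takes at least three values. The function $n\mapsto\mathbb E[n/(n+X-X_i)]$ is strictly concave on the integers. Club $i$ therefore strictly increases its current payoff by returning to the plan of Section II.

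## VIII. Conclusions and Future Directions

We determined the worst-case long-run efficiency of competing dining clubs under the replicator dynamic, for common fixed frequencies and without freeloading. For single-seat restaurants with attendances at most two, competition leads to perfect coordination from almost every initial state. This covers the equal-rank model of [5] with any number of clubs. Above that threshold, several clubs can coexist stably while food is wasted. The worst loss is given by Eq. (3). Over all instances it is $1/(2e-2)\approx0.291$, compared with $1/e\approx0.368$ for uncoordinated agents with equal ranks.

Several questions remain open. Our efficiency bounds concern time averages, and we do not know whether Eq. (2) can have periodic or chaotic attractors. We held the frequencies fixed. If clubs revise them as membership changes, Eq. (5) acquires new terms and the constants may change. Finally, a model of freeloading with fines would also add terms to Eq. (5). An analogue of Lemma 5 for that model could show how much enforcement is needed to guarantee efficiency above $1-1/e$.
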